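\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title[Error Accumulation in Energy-Preserving Krylov Schemes]{Error Accumulation in Energy-Preserving Krylov Schemes for Linear Poisson Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how the early termination of Krylov iterations affects the long-term Gauss integration of linear Poisson systems $\dot y=JQy$ with $Q>0$, in exact arithmetic. The energy-preserving $Q$-Arnoldi approximation loses the distribution of the energy over the modes. For the $s$-stage integrator, any step size $h$ and any stopping rule that takes between $s+1$ and $K$ iterations, all energy condenses in at most $K$ eigenspaces. We then construct an energy-preserving scheme on the same Krylov subspaces whose truncation errors do not accumulate. Let $E_k$ be the optimal worst-case error of a single step with $k$ iterations under a given bound on $h\|JQ\|$. For $k$ above a threshold that is independent of the dimension, the new scheme stays within $\mathcal O(\sqrt{E_k})$ of the exact Gauss trajectory for all times. This is optimal: the smallest worst-case error of any one-step Krylov scheme over $N$ steps is of order $\min\{NE_k,\sqrt{E_k}\}$. The same law holds for the exact flow in place of the Gauss integrator.
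\end{abstract}
\maketitle

\noindent{\sc Keywords.} Poisson system; Gauss collocation; Lanczos method; early termination; long-term behavior; Gauss quadrature\\
{\sc AMS-Classification.} 65F60; 65P10; 65L70; 41A10

\section{Introduction}

This article is concerned with the long-term integration of linear Poisson systems
\begin{equation}\label{eq:ode}
\dot y=Ay,\qquad A=JQ,\qquad y(0)=y_0,
\end{equation}
where $J=-J^T$ and $Q=Q^T>0$ are real $n\times n$ matrices. We write $\|\cdot\|$ for the $Q$-norm on $\mathbb C^n$ and for the associated matrix norm, and we normalize $\|y_0\|=1$. The matrix $A$ is anti-selfadjoint in the $Q$-inner product. Hence the flow conserves the energy $\frac12\|y\|^2$ and also its share in every eigenspace of $A$. These shares are the \emph{modal energies}. The $s$-stage Gauss integrator $y\mapsto\cR_s(hA)y$, where $\cR_s$ is the diagonal Pad\'e approximation of the exponential, conserves all of them \cite{HLW}.

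For large $n$, the vector $\cR_s(hA)y$ is computed by an iteration that is stopped early. We call a method a \emph{one-step Krylov scheme with $k$ iterations} if
\begin{equation}\label{eq:onestep}
y_{j+1}\in\cK_k(A,y_j)=\operatorname{span}_{\mathbb C}\{y_j,Ay_j,\dots,A^{k-1}y_j\},\qquad j=0,1,\dots.
\end{equation}
The truncation errors of standard solvers cause an energy drift. Maier, Marheineke and Frommer \cite{MMF} remove this drift with the \emph{$Q$-Arnoldi approximation} (QAA), in which every iterate has the correct energy. Its analogue for the exponential is the Lanczos propagator of quantum dynamics \cite{ParkLight}, whose error in a single step is well understood \cite{HL,Saad}. Related structure-preserving Krylov methods are studied in \cite{CL,JM}. These results control a few prescribed invariants. For the trajectory and the other invariants one adds up the local errors, so that the tolerance has to shrink as the time interval grows.

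In this paper we ask whether early termination is compatible with the long-term properties of the Gauss integrator. For QAA the answer is negative. With any step size and any stopping rule that takes between $s+1$ and $K$ iterations, the energy ends up in at most $K$ eigenspaces (Theorem~\ref{th:cond}). For a fixed even $k$, small steps and densely spaced frequencies, and under a non-degeneracy condition, we identify the limit. It is close to a Gauss or Gauss--Lobatto quadrature rule of the initial energy distribution (Theorem~\ref{th:limit}).

For a different choice of iterates the answer is positive. Fix a bound on $h\|A\|$, let $k$ be sufficiently large, and let $E_k$ denote the order of the best worst-case error in one step. We construct energy-preserving iterates whose distance from the exact Gauss trajectory is $\mathcal O(\sqrt{E_k})$ \emph{uniformly in time} (Theorem~\ref{th:upper}). We also prove that the best worst-case error over $N$ steps, among all schemes \eqref{eq:onestep} including non-linear and adaptive ones, has the exact order
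\[
\min\{NE_k,\sqrt{E_k}\}
\]
(Theorem~\ref{th:law}). For Gauss integrators this means that twice the iteration number of a single step, up to an additive constant, is necessary and sufficient to meet a tolerance forever.

Several of our ideas have predecessors. The study of restarted Krylov methods through the evolution of spectral weights goes back to Akaike \cite{Akaike} and Forsythe \cite{Forsythe}. Colbrook, Stepaniants and Townsend \cite{CST} recently resolved Forsythe's conjecture, and they also bound increments by those of a monotone quantity. The map in these works is restarted conjugate gradients, whose weights need not converge. Varying the approximation so that errors cancel is familiar from randomized quantum algorithms \cite{COS,MR}, and partial cancellation occurs in product formulas \cite{Tran}. Parameters that are evenly distributed on a contour are used in Richardson's iteration \cite{FR}. A single Chebyshev expansion over the whole time interval \cite{TEK} avoids accumulation, but is not of the form \eqref{eq:onestep}. To our knowledge, neither the condensation nor a one-step scheme with a time-uniform error bound, nor the square-root law, has been established before.

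The paper is organized as follows. Section~\ref{sec:measure} describes a QAA step in terms of spectral measures, and Section~\ref{sec:qaa} derives the long-term behavior. The new scheme is constructed in Section~\ref{sec:new}, and its optimality is proved in Section~\ref{sec:opt}. We assume exact arithmetic throughout.

\section{Spectral measures}\label{sec:measure}

In all that follows, $\cR$ denotes either the exponential function or
\[
\cR_s(z)=\frac{\cD_s(z)}{\cD_s(-z)},\qquad \cD_s(z)=\sum_{\ell=0}^s\frac{s!\,(2s-\ell)!}{(2s)!\,\ell!\,(s-\ell)!}\,z^\ell .
\]
In both cases $|\cR|=1$ on $i\mathbb R$. The poles of $\cR_s$ are simple and lie in the open right half plane, see \cite[Proposition 1]{MMF}. We put $f(\lambda)=\cR(ih\lambda)$ and write $\cP_d$ for the complex polynomials of degree at most $d$.

Let $\Pi_\lambda$ be the spectral projector of $A$ for the eigenvalue $i\lambda$. The \emph{spectral measure} of a unit vector $y$ is the probability measure
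\[
\mu_y=\sum_\lambda\|\Pi_\lambda y\|^2\,\delta_\lambda .
\]
Its weights are the relative modal energies. Let $\cI$ be a compact interval of positive length that contains its support.

The $Q$-Arnoldi process for $hA$ and $y$ yields a $Q$-orthonormal basis $V_k$ of $\cK_k(A,y)$ and the tridiagonal matrix $H_k=V_k^*Q(hA)V_k$. The $k$-th QAA iterate is $x_k=V_k\cR(H_k)e_1$. If the process terminates earlier, we put $x_k=\cR(hA)y$. The following facts are known, see \cite{HL,Saad}.

\begin{proposition}\label{prop:interp}
There are distinct nodes $\theta_1,\dots,\theta_k\in\cI$ such that $\chi(\lambda)=\prod_\ell(\lambda-\theta_\ell)$ is orthogonal to $\cP_{k-1}$ in $L^2(\mu_y)$ and $x_k=p(-iA)y$, where $p\in\cP_{k-1}$ interpolates $f$ at these nodes. Moreover,
\begin{equation}\label{eq:quasi}
\|x_k-\cR(hA)y\|\le2\min_{\tilde p\in\cP_{k-1}}\max_{\cI}|f-\tilde p|.
\end{equation}
\end{proposition}

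Here the $ih\theta_\ell$ are the eigenvalues of $H_k$. If $\mu_y$ has fewer than $k$ atoms, any $k$ nodes that include the atoms will do.

On the real line, $|p|^2-1$ is a real polynomial. It vanishes at the nodes because $|f|=1$. Therefore
\begin{equation}\label{eq:q}
|p|^2-1=\chi q
\end{equation}
with a real polynomial $q$ of degree at most $k-2$. This gives a formula for the energy transfer between the modes.

\begin{lemma}\label{lem:transfer}
Let $\sigma^2=\int\chi^2\,d\mu_y$. For every real $g\in\mathcal C^k(\cI)$ there is $\xi\in\cI$ with
\begin{equation}\label{eq:transfer}
\int g\,d\mu_{x_k}-\int g\,d\mu_y=\frac{(gq)^{(k)}(\xi)}{k!}\,\sigma^2 .
\end{equation}
\end{lemma}

\begin{proof}
Since $d\mu_{x_k}=|p|^2d\mu_y$, the left-hand side equals $\int gq\chi\,d\mu_y$. Newton's interpolation formula writes $gq$ as an element of $\cP_{k-1}$ plus $\chi(\lambda)\,(gq)[\theta_1,\dots,\theta_k,\lambda]$, where brackets denote divided differences. The first part is orthogonal to $\chi$. The divided difference lies between the extreme values of $(gq)^{(k)}/k!$ on $\cI$, and the intermediate value theorem gives \eqref{eq:transfer}.
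\end{proof}

For $g=1$ we recover the energy preservation $\|x_k\|=1$ of \cite{MMF}. For $g=\lambda^2$ and $k\ge2$ we obtain
\[
\|Ax_k\|^2-\|Ay\|^2=|a|^2\sigma^2\ge0,
\]
where $a$ is the coefficient of $\lambda^{k-1}$ in $p$. Thus the truncation errors of QAA have a preferred direction.

\section{Long-term behavior of the $Q$-Arnoldi approximation}\label{sec:qaa}

In this section $y_{j+1}$ is the $k_j$-th QAA iterate started from $y_j$, and $\mu_j=\mu_{y_j}$. The quantities $p_j,\chi_j,q_j,\sigma_j$ are those of step $j$. All $\mu_j$ are supported in the support of $\mu_0$, so one interval $\cI$ serves for all steps.

\subsection{Condensation of the energy}

Let $\nu$ be the largest number of zeros, counted with multiplicity, that a function $f-c$ with $c\in\mathbb C$ has in $\cI$. For $\cR=\cR_s$ we have $\nu\le s$, whatever the step size. For $\cR=\exp$ we have $\nu\le1+h|\cI|/(2\pi)$.

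\begin{theorem}\label{th:cond}
Let $h>0$, and let the iteration numbers be chosen in any way with $\nu<k_j\le K$ for all $j$. Then the following holds.
\begin{itemize}
\item[(i)] There are $a_1,\dots,a_K\ge0$ and $c>0$, depending only on $\cR$, $h$, $\cI$ and $K$, such that $\cL(y)=\sum_{\ell=1}^Ka_\ell\|A^\ell y\|^2$ satisfies
\[
\cL(y_{j+1})-\cL(y_j)\ge c\,\|y_{j+1}-\cR(hA)y_j\|^2 .
\]
In particular, the local errors are square-summable.
\item[(ii)] The measures $\mu_j$ converge to a probability measure with at most $\liminf_jk_j$ atoms.
\end{itemize}
\end{theorem}

\begin{proof}
For $\nu<k\le K$ and arbitrary $\theta\in\cI^k$, let $p_\theta$ be the Hermite interpolant of $f$ at $\theta$, and let $\chi_\theta$ be the node polynomial. Let $q_\theta$ be the quotient in the division of $|p_\theta|^2-1$ by $\chi_\theta$. These polynomials and the remainder depend continuously on $\theta$. Hence \eqref{eq:q} extends from distinct nodes to all $\theta$. On the compact disjoint union $\Omega$ of the sets $\cI^k\times\cI$, consider the continuous functions
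\[
u_\ell(\theta,\xi)=\frac1{k!}\,(\lambda^{2\ell}q_\theta)^{(k)}(\xi),\qquad \ell=1,\dots,K .
\]

We claim that, at every point of $\Omega$, the list $u_1,\dots,u_K$ has a non-zero entry and that the first such entry is positive. Since $k>\nu$, the polynomial $p_\theta$ is not constant. Let $d\in\{1,\dots,k-1\}$ be its degree. By \eqref{eq:q}, the polynomial $\lambda^{2\ell}q_\theta$ has degree $2\ell+2d-k$ and a positive leading coefficient. So $u_\ell=0$ for $\ell<k-d$ and $u_{k-d}>0$, as claimed.

Next we find a combination $\sum a_\ell u_\ell$ with $a_\ell\ge0$ that is positive on $\Omega$. Put $\Omega_0=\Omega$ and $\Omega_\ell=\{u_1=\dots=u_\ell=0\}$, so that $\Omega_K=\emptyset$. Suppose that a non-negative combination $v$ is positive on $\Omega_\ell$. For $\ell=K$ we may take $v=0$. On $\Omega_{\ell-1}$ we have $u_\ell\ge0$, with equality only on $\Omega_\ell$. Hence $u_\ell$ has a positive lower bound on the compact set $\Omega_{\ell-1}\cap\{v\le0\}$, and $v+a_\ell u_\ell$ is positive on $\Omega_{\ell-1}$ for large $a_\ell$. Descending to $\Omega_0$, we obtain $\sum a_\ell u_\ell\ge c'>0$ on $\Omega$.

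Lemma~\ref{lem:transfer} with $g=\sum a_\ell\lambda^{2\ell}$ now gives $\cL(y_{j+1})-\cL(y_j)\ge c'\sigma_j^2$. As $\cL$ is bounded on the unit sphere,
\begin{equation}\label{eq:summable}
\sum_j\sigma_j^2<\infty .
\end{equation}
The formula $f-p_j=\chi_j\,f[\theta,\lambda]$ bounds the local error by $C\sigma_j$. This proves (i).

To obtain (ii), note that each weight of $\mu_j$ equals $\int g\,d\mu_j$ for a polynomial $g$ that does not depend on $j$. The $q_j$ range in a bounded set of polynomials. By \eqref{eq:transfer} and \eqref{eq:summable}, the increments of each weight are summable. Thus $\mu_j$ converges to a probability measure $\mu_\infty$. Choose a subsequence on which $k_j$ equals its limit inferior and $\chi_j$ converges to a monic polynomial $\chi_\infty$. Then $\int\chi_\infty^2\,d\mu_\infty=\lim\sigma_j^2=0$, so $\mu_\infty$ is supported on the zeros of $\chi_\infty$.
\end{proof}

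The upper bound on $k_j$ is automatic in practice. By \eqref{eq:quasi}, the iteration numbers are bounded whenever one stops at a fixed positive tolerance for the error or the residual, as is done in \cite{MMF}. If the tolerance refers to the $Q$-norm, the bound $K$ depends on $h\|A\|$ but not on $n$. The lower bound on $k_j$ excludes constant interpolants, which would freeze the measure.

If any $K$ eigenspaces together carry at most a fraction $W$ of the initial energy, then (ii) and the Cauchy--Schwarz inequality give
\[
\liminf_{j\to\infty}\|y_j-\cR(hA)^jy_0\|^2\ge2-2\sqrt W .
\]
For broadband data, the QAA solution thus becomes almost orthogonal to the trajectory it approximates. Meanwhile its energy is exact and its local errors tend to zero, so neither quantity reveals the failure.

\subsection{Limit and time scale}

We now determine where the energy goes and how fast. Let $k_j=k=2m$ be fixed, and put
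\[
\gamma=2(-1)^{m+1}\,\cR^{(k)}(0)/k!.
\]
We assume $\gamma\ne0$. This holds for $\exp$, for $\cR_1$, and for $\cR_s$ with $k\le2s$. In these cases $\gamma<0$ exactly if $4$ divides $k$.

Let $\cI=[\lambda_-,\lambda_+]$ be the convex hull of the support of $\mu_0$. For a probability measure $\mu$ on $\cI$ with more than $k$ atoms, let $G(\mu)$ be its $m$-point Gauss rule if $\gamma<0$, and its $(m+1)$-point Gauss--Lobatto rule on $\cI$ if $\gamma>0$. We use the following classical facts \cite[Section~1.4]{Gautschi}. The rule $G(\mu)$ is a probability measure on $\cI$ that is determined by the moments of $\mu$ of order less than $k$. For real $g\in\mathcal C^k(\cI)$,
\begin{equation}\label{eq:quad}
\int g\,dG(\mu)-\int g\,d\mu=\operatorname{sign}(\gamma)\,\frac{g^{(k)}(\xi)}{k!}\,\Delta(\mu)
\end{equation}
with some $\xi\in\cI$ and a number $\Delta(\mu)>0$ that is independent of $g$. The nodes and weights are smooth functions of the moments, because the relevant Hankel matrices are non-singular and the nodes are simple.

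\begin{theorem}\label{th:limit}
Let $k$ be even and $\gamma\neq0$. Let $\mu_0$ have more than $k$ atoms, let $w$ be its smallest weight, and let $\delta$ be the largest distance between neighboring atoms. There are $h_0,C>0$ such that
\[
\Big|\int g\,d\mu_j-\int g\,dG(\mu_0)\Big|\le C\Big(h^2+\delta^2+\frac{\log(1/w)}{j\,h^k}\Big)\|g\|_{\mathcal C^k(\cI)}
\]
for all $0<h\le h_0$, $j\ge1$ and real $g\in\mathcal C^k(\cI)$. The constants depend only on $\cR$, $k$ and, locally uniformly, on $\cI$ and the moments of $\mu_0$ of order less than $k$.
\end{theorem}

\begin{proof}
We first expand $q_j$. With $F(\xi)=\cR(i\xi)$ we have $f-p=h^k\chi\,F[h\theta,h\lambda]$. Expanding $|p|^2=|f-(f-p)|^2$ gives $q(\lambda)=h^k\Psi(h\theta,h\lambda)$, where
\[
\Psi(\vartheta,\xi)=-2\Re\big(\overline{F(\xi)}\,F[\vartheta,\xi]\big)+|F[\vartheta,\xi]|^2\prod_{\ell=1}^k(\xi-\vartheta_\ell).
\]
The function $\Psi$ is smooth on $\mathbb R^{k+1}$, and $\Psi(0)=\gamma$. It is even, since $F(-\xi)=\overline{F(\xi)}$ and $k$ is even. So its gradient vanishes at the origin. It follows that, in $\mathcal C^k(\cI)$ and uniformly in $j$,
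\begin{equation}\label{eq:expand}
q_j=h^k\big(\gamma+\mathcal O(h^2)\big),\qquad \log|p_j|^2=\gamma h^k\big(\chi_j+\mathcal O(h^2)\big).
\end{equation}
In particular, for small $h$ all $\mu_j$ have the same support.

By \eqref{eq:transfer} and \eqref{eq:expand}, step $j$ changes the $k$-th moment by $h^k(\gamma+\mathcal O(h^2))\sigma_j^2$ and every lower moment by $\mathcal O(h^{k+2})\sigma_j^2$. The $k$-th moment is bounded, so $h^k\sum_j\sigma_j^2\le C$ for small $h$. Hence the lower moments stay within $Ch^2$ of their initial values for all times, and
\begin{equation}\label{eq:rules}
\Big|\int g\,dG(\mu_j)-\int g\,dG(\mu_0)\Big|\le Ch^2\|g\|_{\mathcal C^1(\cI)} .
\end{equation}

It remains to bound $\Delta(\mu_j)$. Put $T=j|\gamma|h^k$ and $\psi=T^{-1}\sum_{\ell<j}\log|p_\ell|^2$, so that $d\mu_j=e^{T\psi}d\mu_0$. The $\chi_\ell$ are monic with zeros in $\cI$. Therefore \eqref{eq:expand} gives, for small $h$,
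\[
|\psi''|\le C\quad\text{and}\quad\operatorname{sign}(\gamma)\,\psi^{(k)}\ge k!/2\quad\text{on }\cI.
\]
No weight of $\mu_j$ exceeds one, so $\psi\le\log(1/w)/T$ at the atoms. Comparing $\psi$ with its piecewise linear interpolant, we get $\psi\le\log(1/w)/T+C\delta^2$ on all of $\cI$. On the other hand, $\int e^{-T\psi}d\mu_j=1$, and Jensen's inequality gives $\int\psi\,d\mu_j\ge0$. Applying \eqref{eq:quad} to $\psi$, we find
\[
\tfrac12\Delta(\mu_j)\le\int\psi\,dG(\mu_j)-\int\psi\,d\mu_j\le\frac{\log(1/w)}{T}+C\delta^2 .
\]
We insert this into \eqref{eq:quad} for $g$ and add \eqref{eq:rules}.
\end{proof}

As an example, take the mass-spring chain of \cite[Section~4]{MMF}, with masses $0.5$, spring coefficients $124$ and initial value proportional to $e_1$. In scaled momenta and spring elongations, $A$ is tridiagonal with off-diagonal entries $\pm\sqrt{248}$, and $y_0$ is the second unit vector. The atoms of $\mu_0$ are $2\sqrt{248}\cos\frac{\ell\pi}{n+1}$, with weights $\frac2{n+1}\sin^2\frac{2\ell\pi}{n+1}$, $\ell=1,\dots,n$. They fill the band $(-31.5,31.5)$, and since $n$ is even we have $\delta=\mathcal O(1/n)$ and $\log(1/w)=\mathcal O(\log n)$. The first two moments are $0$ and $496$. For $k=4$, any $s$, small $h$ and large $n$, QAA therefore moves almost all energy close to the single frequency $\sqrt{496}\approx22.3$ once $j\gg h^{-4}\log n$.

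\section{An iteration scheme without error accumulation}\label{sec:new}

From now on we fix $\rho>0$ and consider all systems and step sizes with $h\|A\|\le\rho$. The spectrum of $hA$ then lies in $\cS=[-i\rho,i\rho]$. The constants $c$, $C$, $C_0$ and $k_0$ depend only on $\cR$ and $\rho$.

For $z\notin\cS$, let $r(z)>1$ be the larger modulus of the two solutions $u$ of $\frac12(u+u^{-1})=z/(i\rho)$. Let $r_*$ be the smallest value of $r$ at a pole of $\cR_s$. For the midpoint rule, $r_*=2/\rho+\sqrt{1+4/\rho^2}$. We define
\[
E_k=r_*^{-k}\quad\text{for }\cR=\cR_s,\qquad E_k=\frac{(\rho/2)^k}{k!}\quad\text{for }\cR=\exp .
\]
Theorem~\ref{th:law} with $N=1$ will confirm that this is the order of the optimal error in a single step.

Relative errors multiply from step to step, so their logarithms add. We therefore look for a family of polynomials $p_\zeta\approx\cR$, indexed by the unit circle, such that $\log(p_\zeta/\cR)$ has mean exactly zero at every point of $\cS$. The scheme then runs through this family by an irrational rotation.

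\subsection{The polynomials}

Let $T_{k-1}$ be the Chebyshev polynomial of degree $k-1$, and put $\omega(z)=i^{k-1}T_{k-1}(z/(i\rho))$. This polynomial has real coefficients, its zeros lie in $\cS$, and $|\omega|\le1$ on $\cS$.

For $\cR=\exp$, let $U$ be the disc $|z|<k$. For $\cR=\cR_s$, fix an open disc centered at $0$ that contains $\cS$ and all poles, and on whose boundary $r\ge r_*$. Let $U$ be this disc without the closed discs of radius $1/k$ around the poles. For large $k$, the set $U$ is connected and contains $\cS$, and its positively oriented boundary $\Gamma$ consists of disjoint circles.

\begin{lemma}\label{lem:contour}
For $k\ge k_0$ and $z\in\cS$ we have
\[
\max_\Gamma\Big|\frac{\cR}{\omega}\Big|\le Ck^{3/2}E_k,\qquad
\frac1{2\pi}\int_\Gamma\Big|\frac{\cR(t)}{\omega(t)}\,\frac{z}{t(t-z)}\Big|\,|dt|\le C_0E_k .
\]
\end{lemma}

\begin{proof}
Let $\cR=\cR_s$. On $\Gamma$ we have $r(t)\ge r_*(1-C/k)$, and hence
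\[
|\omega(t)|\ge\tfrac12\big(r(t)^{k-1}-r(t)^{1-k}\big)\ge c\,r_*^k .
\]
The factor $z/(t(t-z))$ is bounded. The function $\cR$ is bounded on the outer circle. On the small circles, which have length $2\pi/k$, it is $\mathcal O(k)$ because the poles are simple. Both estimates follow.

Let $\cR=\exp$. On $|t|=k$ we have $|\omega(t)|\ge\frac12(2(k-\rho)/\rho)^{k-1}\ge c\,(2k/\rho)^{k-1}$ and $|z/(t(t-z))|\le Ck^{-2}$. Moreover, $|e^t|\le e^k$ and $\int_\Gamma|e^t|\,|dt|\le C\sqrt k\,e^k$. Both estimates follow from Stirling's formula.
\end{proof}

Put $\varepsilon=\sqrt{E_k}$. By Lemma~\ref{lem:contour}, we can enlarge $k_0$ so that for $k\ge k_0$
\begin{equation}\label{eq:small}
\varepsilon\le\tfrac12\qquad\text{and}\qquad|\cR/\omega|\le\varepsilon/2\quad\text{on }\Gamma .
\end{equation}
Let $|\zeta|=1$. By Rouch\'e's theorem, the function $\cR-\varepsilon\bar\zeta\omega$ has exactly $k-1$ zeros $z_1,\dots,z_{k-1}$ in $U$. None of them lies in $\cS$, where $|\cR|=1>\varepsilon|\omega|$. We define
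\begin{equation}\label{eq:poly}
p_{k,\zeta}(z)=\big(1-\varepsilon\bar\zeta\omega(0)\big)\prod_{\ell=1}^{k-1}\Big(1-\frac z{z_\ell}\Big)\in\cP_{k-1}.
\end{equation}
This polynomial does not depend on $A$ and is obtained from a scalar root-finding problem.

The next lemma is a Wiener--Hopf type factorization. It splits the logarithmic error into a power series in $\bar\zeta$ and a power series in $\zeta$, both without constant term. All logarithms are principal values.

\begin{lemma}\label{lem:log}
For $k\ge k_0$ and $z\in\cS$ we have $p_{k,\zeta}(z)=\cR(z)\exp\varphi_{k,\zeta}(z)$ with
\[
\varphi_{k,\zeta}(z)=\log\Big(1-\bar\zeta\,\frac{\varepsilon\omega(z)}{\cR(z)}\Big)-\frac1{2\pi i}\int_\Gamma\log\Big(1-\zeta\,\frac{\cR(t)}{\varepsilon\omega(t)}\Big)\frac{z\,dt}{t(t-z)} .
\]
\end{lemma}

\begin{proof}
Write $Y=\cR-\varepsilon\bar\zeta\omega$ and $B=1-\zeta\cR/(\varepsilon\omega)=-\zeta Y/(\varepsilon\omega)$. By \eqref{eq:small}, $\log B$ is holomorphic near $\Gamma$. The function
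\[
g(z)=\frac1{2\pi i}\int_\Gamma\frac{\log B(t)}{t-z}\,dt
\]
is holomorphic in $U$. Let $z\in U$ be different from the $z_\ell$ and from the zeros $\xi_\ell$ of $\omega$. We differentiate, integrate by parts on each circle and use the residue theorem:
\[
g'(z)=\frac1{2\pi i}\int_\Gamma\frac{B'(t)}{B(t)}\,\frac{dt}{t-z}
=\frac{B'(z)}{B(z)}+\sum_\ell\frac1{z_\ell-z}-\sum_\ell\frac1{\xi_\ell-z}
=\frac{Y'(z)}{Y(z)}-\frac{p_{k,\zeta}'(z)}{p_{k,\zeta}(z)} .
\]
So $Ye^{-g}/p_{k,\zeta}$ is constant on $U$. Since $Y(0)=p_{k,\zeta}(0)$, we obtain $p_{k,\zeta}=Ye^{-(g-g(0))}$. This is the assertion, because $\frac1{t-z}-\frac1t=\frac z{t(t-z)}$.
\end{proof}

\subsection{The scheme}

With $\alpha=(\sqrt5-1)/2$ we use the phases
\[
\zeta_{2j}=e^{2\pi ij\alpha},\qquad\zeta_{2j+1}=e^{-2\pi ij\alpha},\qquad j=0,1,\dots.
\]
They satisfy the following form of a classical small divisor estimate.

\begin{lemma}\label{lem:phases}
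For all $N\ge1$ and $|u|\le\frac12$ we have $\big|\sum_{j<N}\log(1-\zeta_ju)\big|\le6|u|$. The same holds with $\bar\zeta_j$ in place of $\zeta_j$.
\end{lemma}

\begin{proof}
Let $\ell\ge1$, and let $a$ be the integer nearest to $\ell\alpha$. The number $(a-\ell\alpha)(a+\ell/\alpha)=a^2+a\ell-\ell^2$ is a non-zero integer, and $0<a+\ell/\alpha\le\sqrt5\,\ell+\frac12\le3\ell$. Hence $|\sin\pi\ell\alpha|\ge2|a-\ell\alpha|\ge2/(3\ell)$. The sum $\sum_{j<N}\zeta_j^\ell$ consists of two geometric sums, each of modulus at most $1/|\sin\pi\ell\alpha|$. So its modulus is at most $3\ell$. The power series of the logarithm now gives the bound $3\sum_{\ell\ge1}|u|^\ell\le6|u|$. Complex conjugation gives the second assertion.
\end{proof}

We can now define the \emph{phase-rotated iteration}. For each $k\ge k_0$ it keeps a counter $N_k$, which is initially zero. A time step from $y_j$ reads as follows.
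\begin{enumerate}
\item The $k$-th iterate, $k\ge k_0$, is
\[
x_k=\frac{p_{k,\zeta}(hA)y_j}{\|p_{k,\zeta}(hA)y_j\|}\qquad\text{with }\zeta=\zeta_{N_k}.
\]
\item Stop at some $k=k_j$, put $y_{j+1}=x_{k_j}$, and increase $N_{k_j}$ by one.
\end{enumerate}
The denominator is non-zero because $p_{k,\zeta}$ has no zeros in $\cS$. Since $p_{k,\zeta}(hA)y_j=V_k\,p_{k,\zeta}(H_k)e_1$, the scheme uses the same $Q$-Arnoldi process as QAA. Only the vector $\cR(H_k)e_1$ is replaced by the normalized vector $p_{k,\zeta}(H_k)e_1$.

\begin{theorem}\label{th:upper}
Let $h\|A\|\le\rho$ and $k\ge k_0$. Run the phase-rotated iteration with any stopping rule for which $k_j\ge k$ for all $j$. Then every iterate preserves the energy, and
\begin{equation}\label{eq:shadow}
y_j=\exp(\Lambda_j)\,\cR(hA)^jy_0,\qquad\|\Lambda_j\|\le C\sqrt{E_k}\qquad\text{for all }j\ge0,
\end{equation}
where $\Lambda_j$ is a function of $A$. In particular,
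\[
\sup_{j\ge0}\|y_j-\cR(hA)^jy_0\|\le C\sqrt{E_k},
\]
and every modal energy keeps its initial value up to a factor between $e^{-C\sqrt{E_k}}$ and $e^{C\sqrt{E_k}}$, for all times.
\end{theorem}

\begin{proof}
Energy preservation holds by construction. Let $\kappa\ge k_0$ and $z\in\cS$. By \eqref{eq:small}, Lemma~\ref{lem:phases} applies to both logarithms in Lemma~\ref{lem:log}. Together with Lemma~\ref{lem:contour}, it gives for every $N$
\[
\Big|\sum_{\ell<N}\varphi_{\kappa,\zeta_\ell}(z)\Big|\le6\sqrt{E_\kappa}+\frac{6C_0E_\kappa}{\sqrt{E_\kappa}}=6(1+C_0)\sqrt{E_\kappa}.
\]
The steps that stop at iteration $\kappa$ use the phases $\zeta_0,\zeta_1,\dots$ in this order. Let $\Phi_j$ be the sum of the functions $\varphi_{\kappa,\zeta}$ over the first $j$ steps. Grouping the steps by $\kappa$, we obtain on $\cS$
\[
|\Phi_j|\le6(1+C_0)\sum_{\kappa\ge k}\sqrt{E_\kappa}\le C\sqrt{E_k}=:\eta,
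\]
because $E_\kappa$ decays at least geometrically.

By Lemma~\ref{lem:log}, $y_j$ is the normalization of $\exp(\Phi_j(hA))\cR(hA)^jy_0$. The matrix $hA$ is normal in the $Q$-inner product, and $\cR(hA)$ is an isometry. Thus $\|\Phi_j(hA)\|\le\eta$, and the normalizing factor lies in $[e^{-\eta},e^{\eta}]$. This proves \eqref{eq:shadow} with $\|\Lambda_j\|\le2\eta$. The remaining assertions follow because $\eta$ is bounded and $\Lambda_j$ acts as a scalar on each eigenspace.
\end{proof}

For $\cR=\exp$, the reference $\cR(hA)^jy_0$ is the exact solution of \eqref{eq:ode}. In this case the theorem provides a one-step method with fixed step size and fixed work per step whose global error is $\mathcal O(\sqrt{E_k})$ on $[0,\infty)$.

The complex phases do not require complex matrix-vector products if $k_j=k$ is fixed. The polynomials $p_{k,\zeta}$ and $p_{k,\bar\zeta}$ have conjugate coefficients, so their product is real. Hence $y_{2j}$ is real for real $y_0$. Both $y_{2j+1}$ and $y_{2j+2}$ are then obtained from $y_{2j}$ with $2(k-1)$ real products with $A$, which is $k-1$ per step.

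\section{Optimality of the square root}\label{sec:opt}

We show that no one-step Krylov scheme improves on Theorem~\ref{th:upper} by more than a constant factor. Put $M=k+s$ for $\cR=\cR_s$ and $M=k+1$ for $\cR=\exp$. Let $t_1,\dots,t_M$ be the zeros of $T_M$. For functions on the nodes $i\rho t_\ell$, let $|\cdot|_1$ and $|\cdot|_2$ denote the $L^1$- and $L^2$-norms with equal weights $1/M$.

\begin{lemma}\label{lem:L1}
For $k\ge k_0$ and all $p\in\cP_{k-1}$ we have $|\cR-p|_1\ge cE_k$.
\end{lemma}

\begin{proof}
Let $\cR=\cR_s$. The polynomial $P(z)=\cD_s(z)-p(z)\cD_s(-z)$ has degree less than $M$. By the discrete orthogonality of the Chebyshev polynomials, the coefficients in $P(i\rho t)=\sum_{\ell<M}b_\ell T_\ell(t)$ satisfy $|b_\ell|\le2|P|_1$. At a pole $\tau$ with $r(\tau)=r_*$ we have $|T_\ell(\tau/(i\rho))|\le r_*^\ell$, and therefore
\[
0<|\cD_s(\tau)|=|P(\tau)|\le\frac{2r_*^M}{r_*-1}\,|P|_1\le Cr_*^k\,|\cR-p|_1 .
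\]

Let $\cR=\exp$, and let $D$ be the divided difference of $t\mapsto e^{i\rho t}$ at $t_1,\dots,t_M$. It has order $k$ and thus annihilates $\cP_{k-1}$. The node polynomial is $2^{-k}T_M$, and $|T_M'(t_\ell)|\ge M$. Hence $|D|\le2^k|\cR-p|_1$. By the Hermite--Genocchi formula,
\[
D=\frac{(i\rho)^k}{k!}\,\mathbb E\,e^{i\rho X},\qquad X=\sum_\ell\beta_\ell t_\ell,
\]
where $\beta$ is uniformly distributed on the standard simplex. Since $\sum t_\ell=0$, we have $\mathbb EX^2=\sum t_\ell^2/(M(M+1))\le1/k$. For $k\ge\rho^2$ this gives $\Re\,\mathbb Ee^{i\rho X}\ge\frac12$, and so $|\cR-p|_1\ge\frac12E_k$.
\end{proof}

\begin{theorem}\label{th:law}
Let $k\ge k_0$ and $N\ge1$. For a sequence $(y_j)$, put $\eta=\max_{j\le N}\|y_j-\cR(hA)^jy_0\|$.
\begin{itemize}
\item[(i)] Whenever $h\|A\|\le\rho$, QAA with $k$ iterations gives $\eta\le CNE_k$, and the phase-rotated iteration with $k$ iterations gives $\eta\le C\sqrt{E_k}$.
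\item[(ii)] There is a real system \eqref{eq:ode} of dimension $M$ with $h\|A\|\le\rho$, and a real unit vector $y_0$, such that every sequence with $y_{j+1}\in\cK_k(A,y_j)$ satisfies
\[
\eta\ge c\,\min\{NE_k,\sqrt{E_k}\}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Let $\tilde p\in\cP_{k-1}$ interpolate $\cR$ at the zeros of $z\omega(z)$, counted with multiplicity. Hermite's formula
\[
\cR(z)-\tilde p(z)=\frac{\omega(z)}{2\pi i}\int_\Gamma\frac{\cR(t)}{\omega(t)}\,\frac{z\,dt}{t(t-z)}
\]
and Lemma~\ref{lem:contour} give $|\cR-\tilde p|\le C_0E_k$ on $\cS$. By \eqref{eq:quasi}, each QAA step has an error of at most $2C_0E_k$. These errors at most add up, since $\cR(hA)$ is an isometry. Together with Theorem~\ref{th:upper}, this proves (i).

For (ii), take the Euclidean norm and a real skew-symmetric block diagonal matrix $hA$ with the eigenvalues $i\rho t_\ell$. As the $t_\ell$ are symmetric about $0$, such a matrix exists, and there is a real $y_0$ with weight $1/M$ in each eigenspace. Write $y_{j+1}=p_j(hA)y_j$ with $p_j\in\cP_{k-1}$, and define on the nodes
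\[
u_j=\prod_{\ell<j}\frac{p_\ell}{\cR},\qquad v_j=\frac{p_j}{\cR}-1 .
\]
Then $|u_j-1|_2=\|y_j-\cR(hA)^jy_0\|\le\eta$ for $j\le N$.

If $\eta>1/(5\sqrt M)$, we are done, because $ME_k$ is bounded in $k$. Otherwise $|u_j-1|\le\frac15$ at every node. For $j<N$, the identity $v_j=(u_{j+1}-u_j)/u_j$ then gives
\[
|v_j|\le\tfrac12\ \text{ at every node},\qquad|v_j|_2\le\tfrac52\eta .
\]
All $u_j$ lie in the right half plane, so the principal logarithms telescope:
\[
\sum_{j<N}\log(1+v_j)=\log u_N .
\]
We use $|\log(1+v)-v|\le|v|^2$ for $|v|\le\frac12$, and $|\log u_N|\le\frac54|u_N-1|$. This yields
\[
\Big|\sum_{j<N}v_j\Big|_1\le\tfrac54\eta+\tfrac{25}4N\eta^2 .
\]
The left-hand side equals $N|\cR-\bar p|_1$ for the average $\bar p=\frac1N\sum_{j<N}p_j\in\cP_{k-1}$. By Lemma~\ref{lem:L1} it is at least $cNE_k$. One of the two terms on the right is therefore at least $\frac c2NE_k$, which proves (ii).
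\end{proof}

The proof shows where the square root comes from. The average of the step polynomials is again a polynomial of degree less than $k$, so it carries a bias of size $E_k$. This bias can only be cancelled by the quadratic term of the logarithm, which requires local errors of size $\sqrt{E_k}$.

Part (ii) does not restrict how the $p_j$ are chosen. They may depend on $A$, on $N$ and on the whole history, and they need not preserve the energy. It does rely on the restart in \eqref{eq:onestep}, and it makes no statement about methods that carry further vectors from step to step.

Inserting $E_k=r_*^{-k}$ into Theorems~\ref{th:upper} and~\ref{th:law} gives the cost of avoiding accumulation for Gauss integrators.

\begin{corollary}
Fix $s$ and $\rho$, and let $\mathrm{tol}\to0$. The smallest $k$ for which a one-step Krylov scheme with $k$ iterations reproduces the $s$-stage Gauss trajectory up to $\mathrm{tol}$, for all systems with $h\|A\|\le\rho$ and all unit vectors $y_0$, is
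\[
\frac{\log(1/\mathrm{tol})}{\log r_*}+\mathcal O(1)\ \text{ for one step},\qquad
\frac{2\log(1/\mathrm{tol})}{\log r_*}+\mathcal O(1)\ \text{ for all times}.
\]
Both numbers are attained by schemes with energy-preserving iterates.
\end{corollary}

\section{Conclusion}

For linear Poisson systems, energy-preserving iterates alone do not retain the long-term behavior of Gauss integrators. With iteration numbers between $s+1$ and $K$, the $Q$-Arnoldi approximation drives all energy into at most $K$ eigenspaces. Early termination itself is not the obstacle. Given a bound on $h\|A\|$ and sufficiently many iterations, the phase-rotated iteration follows the exact Gauss trajectory for all times, using the same Krylov subspaces. Among one-step Krylov schemes, QAA has the optimal worst-case error order up to about $E_k^{-1/2}$ steps, and the phase-rotated iteration has it from then on. Our analysis does not cover rounding errors. It also uses that all steps are functions of one matrix, so the corresponding question for state-dependent $J(y)$ remains open.

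\begin{thebibliography}{99}

\bibitem{Akaike} {\sc H.~Akaike}, {\em On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method}, Annals of the Institute of Statistical Mathematics, 11 (1959), pp.~1--16.

\bibitem{CL} {\sc E.~Celledoni and L.~Li}, {\em Krylov projection methods for linear Hamiltonian systems}, arXiv:1808.06674, 2018.

\bibitem{COS} {\sc A.~M. Childs, A.~Ostrander, and Y.~Su}, {\em Faster quantum simulation by randomization}, Quantum, 3 (2019), p.~182.

\bibitem{CST} {\sc M.~J. Colbrook, G.~Stepaniants, and A.~Townsend}, {\em A complete resolution of Forsythe's conjecture: Consequences for restarted Krylov methods and discrete dynamics}, arXiv:2609.04659, 2026.

\bibitem{FR} {\sc B.~Fischer and L.~Reichel}, {\em A stable Richardson iteration method for complex linear systems}, Numerische Mathematik, 54 (1988), pp.~225--242.

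\bibitem{Forsythe} {\sc G.~E. Forsythe}, {\em On the asymptotic directions of the $s$-dimensional optimum gradient method}, Numerische Mathematik, 11 (1968), pp.~57--76.

\bibitem{Gautschi} {\sc W.~Gautschi}, {\em Orthogonal Polynomials: Computation and Approximation}, Oxford University Press, 2004.

\bibitem{HLW} {\sc E.~Hairer, C.~Lubich, and G.~Wanner}, {\em Geometric Numerical Integration}, Springer, 2006.

\bibitem{HL} {\sc M.~Hochbruck and C.~Lubich}, {\em On Krylov subspace approximations to the matrix exponential operator}, SIAM Journal on Numerical Analysis, 34 (1997), pp.~1911--1925.

\bibitem{JM} {\sc J.~Jackaman and S.~MacLachlan}, {\em Constraint-satisfying Krylov solvers for structure-preserving discretizations}, SIAM Journal on Matrix Analysis and Applications, 45 (2024).

\bibitem{MMF} {\sc S.~Maier, N.~Marheineke, and A.~Frommer}, {\em Energy-preserving iteration schemes for Gauss collocation integrators}, arXiv:2504.10211, 2025.

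\bibitem{MR} {\sc J.~M. Martyn and P.~Rall}, {\em Halving the cost of quantum algorithms with randomization}, npj Quantum Information, 11 (2025).

\bibitem{ParkLight} {\sc T.~J. Park and J.~C. Light}, {\em Unitary quantum time evolution by iterative Lanczos reduction}, Journal of Chemical Physics, 85 (1986), pp.~5870--5876.

\bibitem{Saad} {\sc Y.~Saad}, {\em Analysis of some Krylov subspace approximations to the matrix exponential operator}, SIAM Journal on Numerical Analysis, 29 (1992), pp.~209--228.

\bibitem{TEK} {\sc H.~Tal-Ezer and R.~Kosloff}, {\em An accurate and efficient scheme for propagating the time dependent Schr\"odinger equation}, Journal of Chemical Physics, 81 (1984), pp.~3967--3971.

\bibitem{Tran} {\sc M.~C. Tran, S.-K. Chu, Y.~Su, A.~M. Childs, and A.~V. Gorshkov}, {\em Destructive error interference in product-formula lattice simulation}, Physical Review Letters, 124 (2020), p.~220502.

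\end{thebibliography}

\end{document}
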